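# ON THE MULTISTEP Q-CONVERGENCE OF BFGS METHODS FOR CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential quadratic programming with unit steps and positive definite BFGS matrices, near a solution with independent constraint gradients that satisfies the second order sufficiency conditions. Let $Q_j$ be the upper limit of the error reduction factor over $j$ steps. For Powell's damped update, every convergent run whose matrices are bounded and uniformly positive definite on the tangent space satisfies $Q_j\le Ce^{-cj^2}$. With at most two degrees of freedom, such a run has $Q_j=0$ for some $j$. With seven or more, every Lagrangian Hessian that is not positive definite occurs in a $C^\infty$ problem having such a run with $Q_j\ge e^{-C'j^2}$ for all $j$. This run is not $j$-step Q-superlinearly convergent for any $j$, although no update is ever damped. If the Hessian has a negative eigenvalue, two-step superlinear convergence can fail with any number of degrees of freedom.

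## 1. Introduction.

This paper concerns the problem

$$\text{(NLP)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)=0,$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, $1\le m<n$. Write $p=n-m$ for the number of degrees of freedom, $l(x,\lambda)=f(x)+\lambda^Tg(x)$ for the Lagrangian, and $H=l_{xx}(x^*,\lambda^*)$ for its Hessian at a solution.

Given $x^k$ and a symmetric positive definite $B_k$, the standard quasi-Newton method computes

$$B_k\delta^k=-l_x(x^k,\lambda^{k+1}),\qquad \nabla g(x^k)^T\delta^k=-g(x^k),\qquad x^{k+1}=x^k+\delta^k. \tag{1.1}$$

It then forms $y^k=l_x(x^{k+1},\lambda^{k+1})-l_x(x^k,\lambda^{k+1})$ and applies the BFGS formula

$$B_+=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{yy^T}{\delta^Ty}. \tag{1.2}$$

Since $H$ may be indefinite, some safeguard is needed. We say that a safeguard has *threshold* $\tau\in[0,1)$ if it uses (1.2) whenever

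$$\delta^Ty>\tau\,\delta^TB\delta, \tag{1.3}$$

and otherwise returns some symmetric positive definite matrix. Powell's damping [11] has $\tau=0.2$. When (1.3) fails, it replaces $y$ in (1.2) by the vector $\theta y+(1-\theta)B\delta$ whose inner product with $\delta$ is $0.2\,\delta^TB\delta$.

Powell [11] proved that a convergent run of his method is R-superlinearly convergent, provided that the $B_k$ are bounded and uniformly positive definite on the tangent space. He also showed that two-step Q-superlinear convergence would follow from

$$|P(x^k)(B_k-H)P(x^k)\delta^k|=o(|\delta^k|), \tag{1.4}$$

where $P(x)$ projects onto the null space of $\nabla g(x)^T$. Boggs, Tolle and Wang [3] showed that, for linearly convergent runs, deleting the second projection gives a characterization of one-step Q-superlinear convergence. They deduced that a linearly convergent run of (1.1)–(1.2) is Q-superlinearly convergent when $H$ is positive definite [3, Theorem 3.2]. They noted that (1.4) had not been established for Powell's method, and asked whether safeguarded updates guarantee Q-superlinear convergence for other $H$. They also stressed that an R-rate says little about the progress made from a given iterate.

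Later positive results change the method or add a hypothesis. Two-step rates hold for reduced Hessian updates [7], [10]. One-step rates hold for updates based on a sufficiently augmented Lagrangian [14]; see also [6]. Steps that are assumed to approach a subspace are treated in [1], and [2] surveys the subject. The examples of Byrd [4] and Yuan [16] separate one-step from two-step convergence for reduced Hessian methods, and [15] gives a one-step counterexample for the stabilized method. We know of no earlier work deciding whether Powell's method is $j$-step Q-superlinearly convergent for some $j\ge2$.

We examine all the factors

$$Q_j=\limsup_{k\to\infty}\frac{|x^{k+j}-x^*|}{|x^k-x^*|},\qquad j=1,2,\dots,$$

so that $j$-step Q-superlinear convergence means $Q_j=0$. Under Powell's hypotheses on the run, and for his damping or any safeguard of threshold zero, we prove that $Q_j\le Ce^{-cj^2}$ (Theorem 3.1). If in addition $p\le2$, some $Q_j$ vanishes (Theorem 3.2).

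The main result is Theorem 4.1. For $p\ge7$, any threshold $\tau<1$, and any $H$ that is positive definite on the tangent space but not on $\mathbb R^n$, it gives a $C^\infty$ problem and a run with $Q_j\ge e^{-C'j^2}$ for every $j$. The run satisfies Powell's hypotheses, converges Q-linearly, and passes (1.3) at every step. Thus, for $p\ge7$, the hypothesis on $H$ in [3, Theorem 3.2] cannot be weakened for BFGS, however many steps are grouped together. Theorem 4.2 treats every $p\ge1$ when $H$ has a negative eigenvalue. It also shows that, without bounded matrices, Powell's method need not even be $j$-step Q-linearly convergent for any $j$.

The difficulty in Theorem 4.1 is that slow progress makes the steps nearly tangential, and tangential steps repair the matrix. To spoil the matrix again, a long slow phase must be followed by an extremely accurate step. We show that an arbitrarily small perturbation in five further variables can make a slow two-variable BFGS iteration terminate exactly.

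Several tools are borrowed. We use the potential of Byrd and Nocedal [5], and our two-variable recurrence is of the kind studied by Powell [12]. Smooth cutoff functions are used to realize prescribed BFGS iterates in [9]. Bounds of the type $(C/j)^{j/2}$ for unconstrained problems are proved in [13].

## 2. Notation and the model iteration.

We assume that $f$ and $g$ are $C^3$, that $g(x^*)=0$ and $l_x(x^*,\lambda^*)=0$, that $N=\nabla g(x^*)$ has rank $m$, and that $H$ is positive definite on the null space $\mathcal T$ of $N^T$. Such a pair $(H,N)$ is called *admissible*.

A *run* is an infinite sequence generated by the method with $x^k\to x^*$ and $x^k\ne x^*$. It is *regular* if the $B_k$ are bounded and uniformly positive definite on $\mathcal T$. Norms are Euclidean, $e_i$ is the $i$th coordinate vector, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

Formulas (1.1)–(1.3) and Powell's damping are invariant under affine changes of variables and nonsingular linear recombinations of the constraints. Such changes alter $Q_j$ by factors bounded above and below independently of $j$. By diagonalizing $H$ on $\mathcal T$ and on its $H$-conjugate complement, we may therefore assume that

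$$\mathcal T=\mathbb R^p\times\{0\},\qquad H=\operatorname{diag}(I_p,h_1,\dots,h_m),\qquad h_1\le\dots\le h_m,\quad h_i\in\{-1,0,1\}. \tag{2.1}$$

We put $Z=(e_1,\dots,e_p)$.

The *model iteration* is the method applied to the unconstrained function $\frac12|v|^2$ on $\mathbb R^p$. Its *state* $(A,t)$ consists of a positive definite matrix and a nonzero step, the current point being $v=-At$. The next matrix $A_+$ is the update of $A$ with $\delta=y=t$, and

$$A_+t_+=(A-I)t. \tag{2.2}$$

The iteration *terminates* if $t_+=0$. Put

$$F=I-A^{-1},\qquad u=t/|t|,\qquad \Pi=I-uu^T,\qquad \mu=u^TAu,\qquad b=\Pi Fu.$$

Always $v_+=Fv$. For an undamped step,

$$F_+=\Pi F\Pi,\qquad t_+=|t|\,\big((\mu-1)u+\mu b\big). \tag{2.3}$$

The first identity is the inverse BFGS formula $A_+^{-1}=\Pi A^{-1}\Pi+uu^T$. The second follows from $t_+/|t|=(I-\Pi F\Pi)(Au-u)$, using $\Pi Au=Au-\mu u$ and $FAu=Au-u$.

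A state has *form* $(C,z)$ if, in some orthonormal basis, $F=\operatorname{diag}(0,C)$ and $t$ is a multiple of $(1,z)$. It is *planar* if it has a form $(\operatorname{diag}(\phi,G),(\xi,0))$ with scalars $\phi\ne0$ and $\xi>0$. The block $G$ is absent when $p=2$.

**LEMMA 1.** *Consider the undamped model iteration.*

(i) *Let a state have form $(C,z)$, and put*

$$S=(I+zz^T)^{1/2},\qquad C_+=S^{-1}CS^{-1},\qquad \kappa=z^TC_+(I-C_+)^{-1}z.$$

*If $\kappa\ne0$, its successor has form $(C_+,C_+z/\kappa)$.*

(ii) *The successor of a planar state is planar, with the same $G$ and*

$$\phi_+=\frac{\phi}{1+\xi^2},\qquad \xi_+=\frac{1-\phi_+}{\xi}. \tag{2.4}$$

*Along the resulting infinite sequence, $\log\xi_i$ is bounded, $|t_{i+1}|\asymp|\phi_i||t_i|$, and*

$$|\phi_{i+2}|\le\frac{|\phi_i|}{1+2\min(1,1-\phi_0)}. \tag{2.5}$$

*Moreover $|t_j|\ge e^{-C'j^2}|t_0|$ for some constant $C'$.*

*Proof.* We may take $u=(1,z)/\sqrt{1+|z|^2}$. The columns of $V=\binom{-z^T}{I}S^{-1}$ are an orthonormal basis of $u^\perp$. Since $Sz=\sqrt{1+|z|^2}\,z$,

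$$V^TFV=C_+,\qquad V^TFu=C_+z,\qquad u^TFu=z^TC_+z.$$

The Schur complement formula for $I-F$ gives $1/\mu=1-\kappa$. By (2.3), in the basis $(u,V)$ we have $F_+=\operatorname{diag}(0,C_+)$ and $t_+=\mu|t|(\kappa,C_+z)$. This proves (i) and (2.4).

Inequality (2.5) follows from $(1+\xi_i^2)(1+\xi_{i+1}^2)\ge1+2\xi_i\xi_{i+1}$. Hence $\sum|\phi_i|<\infty$, and (2.4) shows that $\log\xi_i$ is bounded. The formula for $t_+$ now gives $|t_{i+1}|\asymp|\phi_i||t_i|$. Since $\phi_{i+1}/\phi_i$ is bounded away from zero, the last assertion follows. ∎

## 3. Upper bounds for the multistep factors.

Throughout this section the safeguard is Powell's or has threshold zero. The model iteration uses the same safeguard, so in the second case all of its steps are undamped. For a regular run put

$$d_k=|\delta^k|,\qquad A_k=Z^TB_kZ,\qquad t^k=Z^T\delta^k,\qquad \varepsilon_k=d_{k-1}^2/d_k.$$

The first lemma collects estimates of a familiar kind (cf. [3], [11]).

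**LEMMA 2.** *For large $k$ we have $d_k\asymp|x^k-x^*|$, $d_{k+1}=O(d_k)$ and $\delta^k=Zt^k+O(d_{k-1}^2)$. If $\varepsilon_k$ is sufficiently small and $(A_+,t_+)$ is the model successor of $(A_k,t^k)$, then*

$$A_{k+1}=A_++O(\varepsilon_k),\qquad t^{k+1}=t_++O(\varepsilon_kd_k). \tag{3.1}$$

*Proof.* By regularity, the linear systems (1.1) have uniformly bounded inverses for large $k$. Hence $d_k+|\lambda^{k+1}-\lambda^*|=O(|x^k-x^*|)$. The Jacobian of $(l_x,g)$ is nonsingular at the solution, so

$$|x^k-x^*|=O\big(|l_x(x^k,\lambda^{k+1})|+|g(x^k)|\big)=O(d_k).$$

This gives the first two assertions, and also $y^k=H\delta^k+O(d_k^2)$. The third follows from $N^T\delta^k=-g(x^k)+O(d_k^2)=O(d_{k-1}^2)$.

Next, $l_x(x^{k+1},\lambda^{k+1})=y^k-B_k\delta^k$ and $Z^T\nabla g(x^{k+1})(\lambda^{k+2}-\lambda^{k+1})=O(d_k^2)$. Therefore

$$Z^TB_{k+1}\delta^{k+1}=Z^T(B_k-H)\delta^k+O(d_k^2),$$

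and so $A_{k+1}t^{k+1}=(A_k-I)t^k+O(\varepsilon_kd_k)$.

For small $\varepsilon_k$, both $(\delta^k)^Ty^k$ and $(\delta^k)^TB_k\delta^k$ exceed a fixed positive multiple of $d_k^2$. Also, Powell's $\theta$, taken as $1$ on undamped steps, is a Lipschitz function of their ratio. Multiplying the update by $Z^T$ and $Z$ therefore gives the first part of (3.1), and the second follows. ∎

**LEMMA 3.** *Let $(A_i,t_i)$, $0\le i\le j$, be successive model states with $M^{-1}I\le A_i\le MI$. Then $|t_j|\le Ce^{-cj^2}|t_0|$, where $C,c>0$ depend only on $M$ and $p$.*

*Proof.* We first bound the number of damped steps, using $\psi(A)=\operatorname{tr}A-\log\det A$. An undamped step changes $\psi$ by

$$1-|Au|^2/\mu+\log\mu\le1-\mu+\log\mu\le0.$$

At a damped step, $\mu>5$ and $0.8\le\theta<1$, and the determinant is divided by $5$. By convexity of $w\mapsto|w|^2/u^Tw$ on $\{u^Tw>0\}$, the trace changes by at most $\theta(1-|Au|^2/\mu)\le-3.2$. Thus $\psi$ falls by more than $1$. The number of damped steps is therefore bounded in terms of $M$ and $p$.

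Now consider a string of consecutive undamped steps. For $0<r\le1$ put

$$R=(F-\mathrm irI)^{-1},\qquad \gamma=r|u^TRu|\le1.$$

By (2.3) and Cramer's rule, $|\det(F_+-\mathrm irI)|=\gamma|\det(F-\mathrm irI)|$. Hence the product of the numbers $\gamma$ over the string is at least $(r/(M+1))^p$.

We claim that, with $c_1=1/(32M^6)$,

$$|Fu|\ge64r\quad\Longrightarrow\quad\min(\gamma,\gamma_+)\le1-c_1. \tag{3.2}$$

We may suppose that $\gamma\ge\frac12$. Let $\alpha=u^TFu$. The identity $1=(\alpha-\mathrm ir)u^TRu+u^TRb$ gives $|\alpha|\le2r+2|b|$, and so $|b|\ge|Fu|/4$. The Schur complement identity

$$(u^TRu)^{-1}=\alpha-\mathrm ir-b^TR_+b$$

gives $|b^TR_+b|\le|\alpha|+3r\le2|Fu|$. Consequently $r|b^TR_+b|/|b|^2\le\frac12$.

By (2.2), $|t_+|\le M^2|Fu||t|$. By (2.3), $u_+$ is therefore a combination of $u$ and $b/|b|$ in which the second coefficient $s$ is at least $1/(4M^3)$. Since $F_+u=0$, we obtain $\gamma_+\le(1-s^2)+s^2/2$. This proves (3.2).

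Summing over the boundedly many strings, we find that at most $C_1(1+\log(1/r))$ steps have $|Fu|\ge64r$. This holds for every $r\le1$. Hence the $i$th largest of the ratios $|t_+|/|t|$ is at most $C_2e^{-c_2i}$. Multiplying these bounds proves the lemma. ∎

**THEOREM 3.1.** *Let the safeguard be Powell's or have threshold zero. For every regular run there are $C,c>0$ such that $Q_j\le Ce^{-cj^2}$ for all $j\ge1$.*

*Proof.* Suppose that $Q_j>0$. Choose a subsequence of indices $k$ along which the upper limit defining $Q_j$ is attained and $(A_{k+1},t^{k+1}/d_k)$ has a limit $(\bar A_1,\bar t_1)$.

Suppose that $(A_{k+i},t^{k+i}/d_k)\to(\bar A_i,\bar t_i)$. Lemma 2 gives $d_{k+i}/d_k\to|\bar t_i|$. If $\bar t_i\ne0$, then $\varepsilon_{k+i}\to0$, and by (3.1) the next pair converges to the model successor of $(\bar A_i,\bar t_i)$. We thus obtain a *limit sequence* that follows the model iteration until it terminates, if it ever does.

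Since $Q_j>0$, none of $\bar t_1,\dots,\bar t_j$ is zero. Moreover $|\bar t_1|=O(1)$ and $Q_j=O(|\bar t_j|)$, with constants independent of $j$. Lemma 3 completes the proof. ∎

In particular $Q_j^{1/j}\to0$, which implies R-superlinear convergence. In low dimensions more is true.

**THEOREM 3.2.** *Let $p\le2$ and let the run be regular. If the safeguard has threshold zero, then $Q_{p+2}=0$. For Powell's damping, $Q_j=0$ for some $j$ depending on the run.*

*Proof.* Suppose that $Q_j>0$, and take the limit sequence just constructed. If $p=1$, an undamped step gives $\bar A=1$ and the next step terminates. This is a contradiction for $j=3$ at threshold zero. For Powell's method it is a contradiction for large $j$, since the number of damped model steps is bounded.

Let $p=2$, and first take threshold zero and $j=4$. By (2.3), $\bar F_2=\phi ww^T$ for a unit vector $w\perp\bar t_1$. Since $\bar t_3\ne0$, we have $\phi\ne0$ and $w^T\bar t_2\ne0$. Since $\bar t_4\ne0$, we have $\bar F_3\ne0$, so $\bar t_2$ is not parallel to $w$. The second state is therefore planar.

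For Powell's method and large $j$, apply the same argument within a long string of undamped steps. By (2.5), a sufficiently long string reaches a planar state with $\bar A<5I$, and no damping occurs after that. In both cases the limit sequence is infinite and eventually planar, with $\bar\phi_i\to0$ and $|\log\bar\xi_i|\le K-1$ for some $K$.

We show that the run itself then stays nearly planar. Let $w^k$ be a unit vector orthogonal to $t^{k-1}$, let $\xi_k$ be the modulus of the tangent of the angle between $t^k$ and $t^{k-1}$, and put

$$\phi_k=(w^k)^T(I-A_k^{-1})w^k,\qquad \eta_k=(\varepsilon_{k-1}+\varepsilon_k)/|\phi_k|.$$

Suppose that the model step from $(A_{k-1},t^{k-1})$ is undamped, that $|\log\xi_k|\le K$ and $|\phi_k|\le\frac12$, and that $\eta_k$ is small. By (3.1),

$$I-A_k^{-1}=\phi_kw^k(w^k)^T+O(\varepsilon_{k-1}).$$

Hence the next model step is also undamped, and Lemmas 1 and 2 give

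$$\phi_{k+1}=\frac{\phi_k(1+O(\eta_k))}{1+\xi_k^2},\qquad \xi_{k+1}=\frac{(1-\phi_{k+1})(1+O(\eta_k))}{\xi_k},\qquad d_{k+1}\asymp|\phi_k|d_k. \tag{3.3}$$

The constants depend only on $K$ and the run. Put $\rho_k=d_k/\phi_k^4$. If (3.3) holds at $k-2$ and $k-1$, then $\eta_k=O(\rho_k)$. If it holds at $k$, then $\rho_{k+1}=O(|\phi_k|)\rho_k$.

Choose $i$ so that $|\bar\phi_{i-2}|$ is very small. Then choose $k$ in the subsequence so large that (3.3) holds at $k+i-2$ and $k+i-1$, that $\rho_{k+i}$ is very small, and that $|\log\xi_{k+i}|\le K-\frac12$. From this index on, $|\phi|$ and $\rho$ decrease geometrically as long as (3.3) applies. The total increase of $|\log\xi|$ is $O(\sum|\phi|+\sum\rho)<\frac12$. By induction, (3.3) holds at every later index. Hence $d_{k+1}/d_k\to0$, contrary to $Q_j>0$. ∎

## 4. Failure of multistep superlinear convergence.

The last proof rests on the stability of planar states in $\mathbb R^2$. We now show that this stability is lost in $\mathbb R^7$. Call a state *finishing* if the undamped model iteration from it terminates with final matrix $I$. This property is unaffected by orthogonal transformations and by scaling $t$, so we may also speak of finishing forms.

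**LEMMA 4.** *There are nonsingular symmetric $5\times5$ matrices $G$ of arbitrarily small norm with the following property. For some $\hat z\in\mathbb R^5$, the pair $(\operatorname{diag}(0,G),(1,\hat z))$ is a limit of finishing forms $(C,z)$ in which the eigenvalue of $C$ of least modulus is positive.*

*Proof.* Let $U$ be the $7\times7$ upper bidiagonal matrix with diagonal $(1,\dots,1,d)$ and superdiagonal $(b_1,\dots,b_6)$. If these entries are nonzero, the state with $A^{-1}=UU^T$ and $t=e_1$ is finishing. Indeed, $\mu=|U^{-1}e_1|^2=1$. By (2.3), $t_+$ is a nonzero multiple of $e_2$, and $A_+^{-1}=\operatorname{diag}(1,U'U'^T)$, where $U'$ is the trailing block of $U$. Repetition gives steps along $e_1,\dots,e_7$, after which the matrix is $I$. At most one further step is needed.

Put $F=I-UU^T$. For $b_6=0$ and $d=1$ we have $F=\operatorname{diag}(F',0)$. Here $-F'$ is tridiagonal, with diagonal $(b_1^2,\dots,b_5^2,0)$ and off-diagonal $(b_1,\dots,b_5)$. Its trailing determinants satisfy $D_7=1$, $D_6=0$ and $D_i=b_i^2(D_{i+1}-D_{i+2})$. Hence

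$$\det F'=b_1^2b_5^2\,\big[b_2^2b_4^2-b_3^2(1-b_2^2)(1-b_4^2)\big]. \tag{4.1}$$

For small $\eta>0$ take the base point

$$b_1=b_2=b_4=b_5=\eta,\qquad b_3=\frac{\eta^2}{1-\eta^2},\qquad b_6=0,\qquad d=1.$$

There $F'$ is singular. Since its off-diagonal entries are nonzero, its kernel is spanned by one unit vector $q$, and $q_1q_6\ne0$. Regard $q$ as a vector in $\mathbb R^7$. Let $\mathcal K=\operatorname{span}(q,e_7)$, and let $G$ be the restriction of the base matrix $F$ to $\mathcal K^\perp$. Then $G$ is nonsingular and $|G|=O(\eta)$.

Now let $(b_3,b_6,d)$ vary, and let $\Sigma$ be the $2\times2$ Schur complement of $F$ on $\mathcal K$. At the base point $\Sigma=0$, and its derivative is the compression to $\mathcal K$ of the derivative of $F$. In the basis $(q,e_7)$, the three partial derivatives are

$$\begin{pmatrix}c_0&0\\0&0\end{pmatrix},\qquad \begin{pmatrix}0&-q_6\\-q_6&0\end{pmatrix},\qquad \begin{pmatrix}0&0\\0&-2\end{pmatrix}.$$

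Here $c_0\ne0$, because (4.1) has a simple zero in $b_3$. By the inverse function theorem we can arrange that $\Sigma=\epsilon ww^T$, with $w=(q+e_7)/\sqrt2$, for every small $\epsilon>0$. This forces $b_6\ne0$, so the state is finishing.

By additivity of inertia, $F$ then has a zero eigenvalue and a small positive eigenvalue, besides five eigenvalues near those of $G$. As $\epsilon\to0$, eigenvectors for the first two tend to $(q-e_7)/\sqrt2$ and $w$. The vector $t=e_1$ has the same nonzero component along both limits, which proves the lemma. ∎

The next lemma follows these states backward in time.

**LEMMA 5.** *Let $0<\phi_*\le1/100$. There are $\phi\in[\phi_*,5\phi_*]$ and $\xi\in[\frac12,2]$ such that every state in $\mathbb R^7$ of form $(\operatorname{diag}(\phi,0),(\xi,0))$ is a limit of finishing states.*

*Proof.* Let $C$ be nonsingular, and define

$$z^-=\frac{C^{-1}z}{z^TC^{-1}(I-C)^{-1}z},\qquad S=(I+z^-(z^-)^T)^{1/2},\qquad C^-=SCS. \tag{4.2}$$

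By Lemma 1(i), $(C^-,z^-)$ has successor $(C,z)$, provided that $C<I$, $C^-<I$ and the denominator is nonzero. Thus (4.2) takes finishing forms to finishing forms.

Fix a small $G$ from Lemma 4, and iterate (4.2) from the forms provided there. Let $2\beta$ be the least modulus of an eigenvalue of $G$. At each iterate let $\nu$ be the eigenvalue of $C$ of least modulus, $w$ a unit eigenvector for it, and

$$\xi=w^Tz\ge0,\qquad \omega=|z-\xi w|.$$

Along the sequence of starting forms, the initial values satisfy $\nu_0\to0^+$ and $\xi_0\to1$.

Suppose that $0<\nu\le\bar\nu$, $\xi\in[\frac12,2]$ and $\omega\le|\hat z|+1$, and that the other eigenvalues have moduli in $[\beta,\frac12]$. Here $\bar\nu\le\min(\phi_*/6,\beta/12)$ is a small constant, and the constants below depend only on $G$ and $\hat z$. In (4.2) the numerator is $(\xi/\nu)w+O(\omega)$ and the denominator is $\xi^2/(\nu(1-\nu))+O(\omega^2)$. Hence, with $\xi'=(1-\nu)/\xi$,

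$$z^-=\xi'w+O(\nu\omega).$$

Put $S_0=(I+\xi'^2ww^T)^{1/2}$ and $W=S_0^{-1}S=I+O(\nu\omega)$. Then

$$C^-=W^T(C+\nu\xi'^2ww^T)W.$$

By Ostrowski's theorem [8, Theorem 4.5.9], a congruence by $W$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $W^TW$. Also, the small eigenvalue is separated from the others by at least $\beta/2$, so its eigenvector moves by $O(\nu\omega)$. Therefore

$$\nu^-=\nu(1+\xi'^2)(1+O(\nu\omega)),\qquad \xi^-=\xi'+O(\nu\omega),\qquad \omega^-=O(\nu\omega). \tag{4.3}$$

For small $\bar\nu$, each step thus multiplies $\nu$ by a factor in $[\frac65,6]$ and at least halves $\nu\omega$. The error terms sum to $O(\nu_0)$. Further, $|\log\xi|$ increases by at most $2\nu+O(\nu\omega)$ per step, and the values $\nu\le\phi_*$ sum to at most $6\phi_*$. Hence

$$|\log\xi|\le12\phi_*+o(1)<\log2. \tag{4.4}$$

The suppositions therefore persist until $\nu$ first exceeds $\bar\nu$. As $\nu_0\to0$, a subsequence of the forms reached at that time converges to a planar form $(\operatorname{diag}(\phi,G),(\xi,0))$ with $\bar\nu\le\phi\le6\bar\nu$.

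At such forms, (4.2) is continuous and is the inverse of (2.4). Continue backward until $\phi$ first exceeds $\phi_*$. The count giving (4.4) covers these steps as well. They are therefore finite in number and end with $\phi\in[\phi_*,5\phi_*]$ and $\xi\in[\frac12,2]$. The resulting form is a limit of finishing forms. Finally, let $G\to0$ and take a convergent subsequence of the pairs $(\phi,\xi)$. ∎

We next join terminating iterations into a single run. Let $m=1$ and $J=\operatorname{diag}(I_p,h)$ with $h\in\{0,-1\}$. A *stage* is a finite sequence of iterations on the quadratic program

$$\text{minimize }\tfrac12v^TJv\quad\text{subject to }v_n=0,$$

starting from some $v\ne0$ and ending when $v=0$ is first reached. Its *final matrix* includes the update for the last step.

For a given $B$, any $\delta\ne0$ is the first step from some $v$, and this step leads to $ZZ^T(J-B)\delta$. Hence

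$$\delta\text{ is a one-step stage}\iff Z^T(B-J)\delta=0. \tag{4.5}$$

All later steps lie in $\mathcal T$ and follow the model iteration with $A=Z^TBZ$.

**LEMMA 6.** *Suppose that stages can be chosen successively so that, once stage $i$ is fixed, the initial matrix of stage $i+1$ can be taken arbitrarily close to the final matrix of stage $i$. Suppose also that every step satisfies (1.3), or else that the safeguard is Powell's.*

*Then, for some such choice with these gaps tending to zero, there are a $C^\infty$ problem with $(H,N)=(J,e_n)$ and a run consisting of successive affine images of the stages. A point $v$ and a matrix $B$ of stage $i$ correspond to*

$$x=c_i+\epsilon_iL_iv,\qquad L_i^{-T}BL_i^{-1},$$

*where $\epsilon_i>0$, $L_i\mathcal T=\mathcal T$ and $L_i\to I$. Moreover, $\nabla g=e_n$ at all iterates, and $|c_i-x^*|=o(\epsilon_i|v|)$ uniformly over the nonzero points $v$ of stage $i$.*

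*Proof.* We construct functions $f_i,g_i$, open sets $\mathcal U_i$, and upper triangular matrices $L_i$ with positive diagonal, such that on $\mathcal U_i$

$$f_i(x)=\tfrac12(x-c_i)^TL_i^{-T}JL_i^{-1}(x-c_i),\qquad g_i(x)=(x-c_i)_n. \tag{4.6}$$

The set $\mathcal U_i$ will contain the iterates of stage $i$ and no earlier ones. Start with $\mathcal U_1=\mathbb R^n$, $c_1=0$, $L_1=I$ and $\epsilon_1=1$.

Given stage $i$, let $r_i>0$ be the least distance from $c_i$ to a preceding iterate. Choose a $C^\infty$ function $\chi$ that equals $1$ on a ball $\mathcal U_{i+1}$ about $c_i$ and is supported in $\mathcal U_i$, within distance $2^{-i}\min(1,r_i)$ of $c_i$.

Let $\tilde B(\zeta)$ be the result of the last update of stage $i$, in the variables $x$, when $\zeta$ is added to its vector $y$. It is continuous and positive definite near $\zeta=0$. Let the next stage start from $(v,B')$. Cholesky factorization gives a unique upper triangular $L(\zeta)$ with positive diagonal such that

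$$L(\zeta)^T\tilde B(\zeta)L(\zeta)=B'.$$

It depends continuously on $\zeta$ and $B'$, and it equals $L_i$ when $\zeta=0$ and $B'$ is the final matrix of stage $i$. For small $\epsilon>0$, Brouwer's theorem gives a solution $\zeta=O(\epsilon)$ of

$$\zeta=\epsilon L(\zeta)^{-T}Jv.$$

Set $\epsilon_{i+1}=\epsilon$, $L_{i+1}=L(\zeta)$ and $c_{i+1}=c_i-\epsilon L_{i+1}v$. Let $\tilde f,\tilde g$ be the polynomials (4.6) with index $i+1$, and define

$$f_{i+1}=f_i+\chi(\tilde f-f_i),\qquad g_{i+1}=g_i+\chi(\tilde g-g_i).$$

The data at iterates preceding $c_i$ are unchanged, while $\nabla f_{i+1}(c_i)=\zeta$ and $\nabla g_{i+1}(c_i)=e_n$. The method therefore arrives at $c_i$ with the matrix $\tilde B(\zeta)$. For small $\epsilon$ the image of stage $i+1$ lies in $\mathcal U_{i+1}$, and by invariance the method follows it.

Choosing first $B'$ and then $\epsilon$, we can make $|L_{i+1}-L_i|$ and the $C^{i+2}$ norms of $f_{i+1}-f_i$ and $g_{i+1}-g_i$ less than $4^{-i}$. Then $f_i$ and $g_i$ converge to $C^\infty$ functions $f$ and $g$, $L_i$ converges to a nonsingular $L$, and $c_i\to x^*$ with $|c_i-x^*|\le2^{-i}r_i$. Passing to the limit at $c_i$ gives

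$$\nabla f(x^*)=0,\qquad g(x^*)=0,\qquad \nabla g(x^*)=e_n,\qquad \nabla^2f(x^*)=L^{-T}JL^{-1}.$$

Thus $\lambda^*=0$. A change of variables by $L$ and a rescaling of $g$ complete the proof. ∎

By this lemma, ratios of errors between nonzero points of a stage are reproduced in the run up to factors $1+o(1)$. The ratio for the last step of a stage tends to zero.

The construction extends to larger dimensions. If $H$ is not positive definite, then $h_1\in\{0,-1\}$ in (2.1), and $h_1=-1$ if $H$ has a negative eigenvalue. Apply Lemma 6 with $h=h_1$, using the first normal variable and as many tangential variables as needed. Add to $f$ the quadratic terms of (2.1) in the unused variables, constrain the unused normal variables to be zero, and extend $B_0$ by an identity block. Started at zero, the unused variables stay there. By invariance, the prescribed pair $(H,N)$ is obtained.

**THEOREM 4.1.** *Let $(H,N)$ be admissible, with $p\ge7$ and $H$ not positive definite. Let $\tau\in[0,1)$ and $r\in(0,1)$. There are a $C^\infty$ problem with these data and a regular run of (1.1)–(1.2) such that:*

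(i) *every step satisfies (1.3), so every safeguard of threshold $\tau$ generates this run;*

(ii) *$Q_1\le r$;*

(iii) *$Q_j\ge e^{-C'j^2}$ for some constant $C'$ and all $j\ge1$;*

(iv) *condition (1.4) fails.*

*Proof.* It suffices to treat $J=\operatorname{diag}(I_7,h)$ with $r$ arbitrarily small. Choose $\phi_*\le1/100$ with $6\phi_*<\min(r,1-\tau)$, and take $\phi,\xi$ from Lemma 5.

A positive definite matrix of order $8$ can be written uniquely as

$$B=\begin{pmatrix}A&-Aa\\-a^TA&\sigma+a^TAa\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}A^{-1}&0\\0&0\end{pmatrix}+\frac1\sigma\binom a1\binom a1^T, \tag{4.7}$$

with $\sigma>0$. For a step $\delta=Zt$ we have $y=\delta$. The inverse BFGS formula then shows that $a$ is replaced by $\Pi a$ and that $\sigma$ is unchanged.

We describe a cycle of at most three stages that begins with $B=\operatorname{diag}(I,\sigma)$, $0<\sigma\le1$, and ends with a matrix of the same kind.

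*First stage.* Take $\delta=e_1+\omega e_8$, which is a one-step stage by (4.5). The new leading block is $A=I+\kappa e_1e_1^T$, where

$$\kappa=\frac1{1+h\omega^2}-\frac1{1+\sigma\omega^2}. \tag{4.8}$$

As $\omega$ increases from zero, $\kappa$ takes all values in $(0,1)$ while $1+h\omega^2>0$. Choose $\omega$ so that $\kappa=\phi/(1-\phi)\le6\phi_*$. Then $I-A^{-1}=\phi e_1e_1^T$, and

$$\frac{\delta^Ty}{\delta^TB\delta}=1-\kappa(1+h\omega^2)>\tau.$$

If $h=-1$, then $\omega^2\le\kappa$. For either value of $h$, therefore, $|y|^2/\delta^Ty\le2$. Thus $|B_+|\le3$ and the new $a$ has $|a|\le3$. Since $\det B_+=(\delta^Ty/\delta^TB\delta)\det B$ and $\det A\ge1$, the new $\sigma$ is at most $1$.

*Second stage.* The state $(A,t)$ with $t=e_2+\xi e_1$ has the form in Lemma 5. Choose a finishing state $(A',t')$ arbitrarily close to it, the distance tending to zero over successive cycles. Replace $A$ by $A'$ in (4.7), and start with the step $Zt'$. This stage ends with $A=I$, $|a|\le3$ and the same $\sigma$.

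We may assume that $|F|\le6\phi_*$ initially, and by (2.3) this bound persists. Hence every step has $\delta^Ty/\delta^TB\delta=1/\mu\ge1-6\phi_*>\tau$ and $|v_+|\le6\phi_*|v|$.

*Third stage.* If $a\ne0$, take $\delta=Za$. This is a one-step stage with $\delta^Ty=\delta^TB\delta$, and it replaces $a$ by zero. The cycle is complete.

Repeat the cycle indefinitely and apply Lemma 6. The matrices are bounded, and their leading blocks are close to $I$, so the run is regular. Assertions (i) and (ii) follow from the estimates just given.

For fixed $j$, the first $j$ steps of the second stage converge, over successive cycles, to the planar iteration from $(A,t)$. Lemma 1(ii) gives (iii). Finally, the first step of the second stage lies in $\mathcal T$, and at this step the left side of (1.4) divided by $|\delta^k|$ tends to $|(A-I)t|/|t|>0$. This proves (iv). ∎

Together, Theorems 3.1 and 4.1 show that $j^2$ is the correct order of the exponent for Powell's method. At the start of each cycle $Z^T(B-J)=0$. By discarding finitely many cycles, we can therefore make both $|x^0-x^*|$ and $|P(x^*)(B_0-H)|$ as small as we wish.

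Our last result covers all values of $p$.

**THEOREM 4.2.** *Let $(H,N)$ be admissible, and let $H$ have a negative eigenvalue. Each of the following occurs on some $C^\infty$ problem with these data.*

(i) *For a given $\tau\in[0,1)$, a regular run of (1.1)–(1.2) satisfies (1.3) at every step and has $Q_2>0$.*

(ii) *For a given $j$, a regular run of Powell's method has $Q_j\ge\frac12$.*

(iii) *A run of Powell's method, with unbounded matrices, has $Q_j\ge1$ for every $j$.*

*Proof.* Take $J=\operatorname{diag}(1,-1)$. By Lemma 6 it is enough to describe cycles beginning and ending with matrices $\operatorname{diag}(1,\sigma)$, $0<\sigma\le1$. In the cycles below no update increases the determinant, and the last update is undamped with step parallel to $e_1$. The final matrix therefore has the required form.

For (i), fix a small $\omega>0$ and take the one-step stage $\delta=(1,\omega)$. By the secant equation, its final matrix is $J+\kappa ww^T$, where $w=(1,-1/\omega)$ and $\kappa\in[\omega^2,3\omega^2]$ is given by (4.8). Start the next stage with $\delta=(1,-\omega)$. The updated leading entry is

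$$1+\kappa'=1+\kappa-\frac{(1+2\kappa)^2}{1-\omega^2+4\kappa}+\frac1{1-\omega^2}=1+\kappa+O(\omega^4).$$

The points of this stage are

$$(-1-2\kappa,\ \omega),\qquad(-2\kappa,\ 0),\qquad\Big(-\frac{2\kappa\kappa'}{1+\kappa'},\ 0\Big),\qquad0.$$

The matrices are bounded. All leading entries and all ratios $\delta^Ty/\delta^TB\delta$ are $1+O(\omega^2)$, uniformly in $\sigma$. For small $\omega$ the run is therefore regular, satisfies (1.3), and has $Q_2\ge\omega^4$.

For (ii) and (iii), take $K$ successive stages with $\delta=(1,1)$. Here $\delta^Ty=0$, so Powell's update gives

$$B_+\delta=0.8J\delta+0.2B\delta.$$

The relation $e_1^TB\delta=1$ is preserved, so each stage has one step by (4.5). Each stage also divides $\delta^TB\delta$ by $5$. By the Cauchy–Schwarz inequality, the leading entry after these stages satisfies

$$A\ge\frac{(e_1^TB\delta)^2}{\delta^TB\delta}\ge\frac{5^K}{2}.$$

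Now start a stage with a step along $e_1$. Each step multiplies $v$ by $1-1/A$ and replaces $A$ by $\max(A/5,1)$, so the stage is finite. For $K>j$, its first $j$ steps multiply $|v|$ by at least

$$\prod_{i=0}^{j-1}\big(1-2\cdot5^{\,i-K}\big),$$

which tends to $1$ as $K\to\infty$. These points are collinear with the solution, so the ratio is unaffected by a change of variables. Using the same large $K$ in every cycle keeps the matrices bounded, with leading entries at least $1$, and gives (ii). Letting $K\to\infty$ over the cycles gives (iii). ∎

Part (i) shows that three steps are needed in Theorem 3.2 when $p=1$, and part (ii) shows that for Powell's method $j$ must depend on the run. We have not decided whether every regular run has some $Q_j=0$ when $3\le p\le6$, or whether three steps suffice at threshold zero when $p=2$. The examples use specially constructed $C^\infty$ functions and starting data, so they leave open what happens for analytic problems or for almost all starting points.
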